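# A Direct Stability Proof for Neural Backstepping Tracking Control of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Xu, Ren and Wang showed that their neural backstepping controller makes the tracking error of an undisturbed Lagrangian system globally asymptotically stable. The hypotheses are the standard inertia bounds and skew symmetry, a strongly convex potential minimized at zero error, and a continuous positive definite damping matrix. We give a short, self-contained proof of this theorem. It keeps their energy function but replaces the Lyapunov convergence step by a completed square and an integrating factor, so no stability theorem is needed. The proof also yields an exponential rate on each bounded set of initial errors, and global exponential stability for their network architecture. With additional damping proportional to the inertia, the same computation gives ultimate bounds under bounded disturbances. An example shows that the disturbance bounds of the original paper do not hold as stated.

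**Index Terms:** backstepping control, trajectory tracking, strong convexity, exponential stability, Lagrangian systems.

## I. Introduction

A neural controller is easier to train when its architecture guarantees stability for every choice of weights. Qian, Xu, Ren and Wang [1] constructed such a controller for trajectory tracking, called the neural backstepping (NBS) controller. The guarantee is their main result, [1, Theorem 1], which asserts global asymptotic stability of the undisturbed closed loop.

The controller belongs to a classical family. Slotine and Li [2] introduced the underlying tracking law, and Spong, Ortega and Kelly [3] proved its exponential stability. The backstepping version with constant gains goes back to Fossen and Berge [4]. Reyes-Báez, van der Schaft and Jayawardhana [5] extend that version to networks of mechanical systems. They also observe that a driven gradient flow of a convex potential is strictly passive, but their stability results concern quadratic potentials and constant damping.

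A second line of work comes from optimization. Polyak [6] obtained exponential convergence of gradient methods by bounding a function by its squared gradient. Sontag [7] applies such bounds to perturbed gradient flows. Chen, Liu and Xu [8] combine Polyak's inequality with backstepping to design exponentially convergent optimization flows. Their argument is the closest in method to the one below.

The only proof of the NBS theorem known to us is that of [1]. It checks that an energy function is positive definite and radially unbounded, computes its derivative, infers convergence to the zero set of that derivative, and identifies the set. The inference requires a theorem for time-varying systems, because the error equations depend on the reference. A suitable one is [9, Theorem 4.9]. Its proof constructs three class-$\mathcal K$ bounds, applies the comparison lemma to a nonlinear scalar equation, and shows that the flow of that equation is of class $\mathcal{KL}$.

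This paper removes that machinery. One chain of inequalities shows both that the energy controls the error and that the dissipation controls the energy, so the energy balance can be integrated directly. The energy function is that of [1], and the key inequality is Polyak's. Both calculations are carried out below, and neither is claimed as new. The simplification lies in the convergence argument, which needs no Lyapunov theorem, invariance principle, Barbalat lemma or limit set, and which gives a stronger conclusion.

Section II fixes the model and the networks. Section III contains the whole proof of the main theorem. Sections IV and V are supplementary and concern the disturbance bounds of [1]. Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $I$ is the identity matrix. We write $A\ge B$ if $x^\top Ax\ge x^\top Bx$ for all $x$.

## II. Preliminaries

### A. Euler–Lagrange Equation

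The plant is

$$
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+\tau^d, \tag{1}
$$

with position $q\in\mathbb R^n$, control $u$ and bounded measurable disturbance $\tau^d$. The inertia matrix $M$ is symmetric and $C^1$, and $C$ and $G$ are continuous. As in [1], the following two properties are assumed throughout.

**Property 1.** There are constants $a_1,a_2>0$ with $a_1I\le M(q)\le a_2I$ for all $q$.

**Property 2.** $x^\top(\dot M-2C)x=0$ for all $x\in\mathbb R^n$.

### B. Strong Convexity

A $C^1$ function $\Phi$ is *$\alpha$-strongly convex*, where $\alpha>0$, if for all $x,y$

$$
\Phi(y)\ge\Phi(x)+\nabla\Phi(x)^\top(y-x)+\tfrac{\alpha}{2}\|y-x\|^2. \tag{2}
$$

### C. The Structured Networks

The potential in [1] is $\Phi(x)=\psi(x)+x^\top Sx$, with $S$ symmetric positive definite. Here $\psi$ is an input convex network [10] without biases:

$$
y_0=0,\qquad y_{i+1}=\sigma\big(W_i^{(y)}y_i+W_i^{(x)}x\big),\qquad \psi(x)=y_\ell\in\mathbb R. \tag{3}
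$$

The matrices $W_i^{(y)}$ have nonnegative entries. The activation $\sigma$ is the smoothed ReLU of [11]: for a fixed $h>0$, it equals $0$ for $s\le0$, $s^2/(2h)$ for $0\le s\le h$, and $s-h/2$ for $s\ge h$. It is $C^1$, convex, nondecreasing and nonnegative. Hence $\Phi$ is $C^1$ and strongly convex, with minimum $\Phi(0)=0$.

The damping matrix is $D(x)=T(x)^\top T(x)$, where $T$ is lower triangular with diagonal entries at least $m>0$. The entries of $T$ are built from $\tanh$ networks, so they are continuous and bounded. In particular, $D$ is continuous and positive definite.

## III. Main Results

### A. The Closed Loop

Given a $C^1$ reference $q^d(t)$, put

$$
z_1=q-q^d,\qquad g=\nabla\Phi(z_1),\qquad \phi=\dot q^d-g,\qquad z_2=\dot q-\phi. \tag{4}
$$

The NBS controller of [1] is

$$
u=G+M\dot\phi+C\phi-g-D(z_2)z_2. \tag{5}
$$

Inserting (5) into (1) gives the closed loop in the error $z=(z_1,z_2)$:

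$$
z_2=\dot z_1+g,\qquad (M\dot z_2+Cz_2)+g+D(z_2)z_2=\tau^d. \tag{6}
$$

Implementing (5) presupposes that $\dot\phi$ exists, but the analysis uses only (6). Solutions are locally absolutely continuous, and differential relations hold almost everywhere. From the theory of differential equations we need only local existence and the fact that a solution can be continued as long as it stays bounded [12, Ch. I].

Along a solution, write

$$
V=\Phi(z_1)+\tfrac12z_2^\top M(q)z_2. \tag{7}
$$

### B. Stability of the Closed Loop

The first assertion below is [1, Theorem 1]. We list explicitly the regularity of $\Phi$ and $D$, which in [1] is part of the definition of the controller. No network structure is assumed, $D$ need not be uniformly positive definite, and the reference need not be bounded.

**Theorem 1.** *Let $\tau^d=0$. Let $\Phi$ be $C^1$ and $\alpha$-strongly convex with minimum $\Phi(0)=0$, and let $D$ be continuous and positive definite. Then $z=0$ is globally asymptotically stable for (6).*

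*Moreover, for each $R>0$ there is $\mu>0$, independent of $q^d$ and $t_0$, such that every solution with $V(t_0)\le R$ exists for all $t\ge t_0$ and satisfies*

$$
\alpha\|z_1(t)\|^2+a_1\|z_2(t)\|^2\le 2V(t_0)\,e^{-2\mu(t-t_0)}. \tag{8}
$$

*Proof.* Apply (2) to the points $0$ and $z_1$ in both orders, using $\nabla\Phi(0)=0$, and then use $\|g-\alpha z_1\|^2\ge0$:

$$
\alpha\|z_1\|^2\;\le\;2\Phi(z_1)\;\le\;2g^\top z_1-\alpha\|z_1\|^2\;\le\;\|g\|^2/\alpha. \tag{9}
$$

Multiply the second equation of (6) by $z_2^\top$. The bracket gives $\frac{d}{dt}\big(\frac12z_2^\top Mz_2\big)$ by Property 2, and $z_2^\top g=\frac{d}{dt}\Phi(z_1)+\|g\|^2$ by the first equation. Thus

$$
\dot V+\|g\|^2+z_2^\top Dz_2=z_2^\top\tau^d. \tag{10}
$$

Since $\tau^d=0$, $V$ does not increase, and so $\alpha\|z_1\|^2+a_1\|z_2\|^2\le2V\le2R$. The solution is therefore bounded and exists for all $t\ge t_0$.

Choose $\mu\in(0,\alpha]$ with $D(x)\ge\mu a_2I$ on the compact ball $a_1\|x\|^2\le2R$. Then (9), (10) and Property 1 give

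$$
\dot V\le-2\alpha\Phi(z_1)-\mu z_2^\top Mz_2\le-2\mu V.
$$

Hence $e^{2\mu t}V$ does not increase, which proves (8).

By (8), every solution tends to zero. Stability also follows from (8), because $V(t_0)\le\Phi(z_1(t_0))+\frac{a_2}{2}\|z_2(t_0)\|^2$, and this bound tends to zero with $z(t_0)$. ∎

The proof uses the fact that $g$ is a gradient, and strong monotonicity of $g$ could not take its place. To see this, identify $\mathbb R^2$ with $\mathbb C$ and take $M=D=I$, $C=0$ and $\tau^d=0$. For the strongly monotone field $g=\frac{1-3i}{2}z_1$, system (6) has the periodic solution $z_1=e^{2it}$, $z_2=\frac{1+i}{2}e^{2it}$.

For the networks of [1], one rate serves all initial errors.

**Corollary 1.** *Let $\tau^d=0$, and let $\Phi$ and $D$ be as in Section II-C, with any fixed admissible weights. There are $K,\mu>0$ such that every solution of (6) satisfies*

$$
\|z(t)\|\le K\|z(t_0)\|e^{-\mu(t-t_0)},\qquad t\ge t_0.
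$$

*Proof.* The matrix $T$ is bounded and $\det T\ge m^n$, so $T^{-1}$ is bounded by Cramer's rule. Thus $D\ge\gamma I$ for a constant $\gamma>0$, and $\mu=\min\{\alpha,\gamma/a_2\}$ works in (8) for every $R$.

Next, use $0\le\sigma(s)\le|s|$ in the hidden layers of (3) and $\sigma(s)\le s^2/(2h)$ in the last layer. This bounds $\psi(x)$ by a constant times $\|x\|^2$. Hence $V(t_0)$ is at most a constant times $\|z(t_0)\|^2$, and (8) gives the claim. ∎

## IV. Disturbances and Model Errors

Suppose now that $\|\tau^d\|^2\le d$. To describe model errors, let $M,C,G$ denote the model used in (5), still with Properties 1 and 2. Add to the left side of (1) a continuous mismatch $\delta$ satisfying

$$
\|\delta(q,\dot q)\|\le a\|q\|+b\|\dot q\|+c,\qquad a,b,c>0. \tag{11}
$$

This replaces $\tau^d$ by $\tau^d-\delta$ in (6) and (10). Put

$$
k=\sup_t\big(c+a\|q^d\|+b\|\dot q^d\|\big),\qquad \kappa=1+\tfrac a2+b+\tfrac{b^2}{2}.
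$$

Three ultimate bounds are stated in [1]:

| Statement in [1] | Hypotheses | Claimed ultimate bound |
|---|---|---|
| Theorem 2 | $\delta=0$, $D\ge\frac12I$ | $\lVert g\rVert^2\le d/2$ |
| Theorem 3 | $\delta=0$, $D\ge\frac12I$, $\nabla^2\Phi(0)\ge\alpha I$ | $\lVert z_1\rVert^2\le d/(2\alpha^2)$ |
| Theorem 4 | (11), $D\ge\kappa I$, $\nabla^2\Phi(0)\ge\alpha I$, $\alpha^2>a$ | $\lVert z_1\rVert^2\le(k^2+d)/(\alpha^2-a)$ |

Section V shows that these hypotheses, together with Properties 1 and 2, are insufficient. The last two bounds do follow from (9) and (10), with unchanged constants, under two stronger assumptions. The constant $\alpha$ is taken to be a global modulus of convexity, and the damping is increased by a multiple of $M$.

**Theorem 2.** *Let $\Phi$ and $D$ be as in Theorem 1, and let $\|\tau^d\|^2\le d$. In each case below, every closed-loop solution exists for all later times and satisfies the stated bound.*

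*(i) If $\delta=0$ and $D\ge\frac12I+\alpha M$ everywhere, then*

$$
\limsup_{t\to\infty}\|z_1\|^2\le\frac{d}{2\alpha^2}.
$$

*(ii) If (11) holds, $k<\infty$, $r:=\alpha-a/\alpha>0$, and $D\ge\kappa I+\frac r2M$ everywhere, then*

$$
\limsup_{t\to\infty}\|z_1\|^2\le\frac{k^2+d}{\alpha^2-a}.
$$

*Proof.* We estimate the right side of (10) by Young's inequality, as in [1].

In case (i), $z_2^\top\tau^d\le\frac12\|z_2\|^2+\frac d2$. So (9) and (10) give $\dot V\le-2\alpha V+\frac d2$.

In case (ii), (4) and (11) give $\|\delta\|\le a\|z_1\|+b\|z_2\|+b\|g\|+k$. Therefore

$$
z_2^\top(\tau^d-\delta)\le\kappa\|z_2\|^2+\tfrac12\big(\|g\|^2+a\|z_1\|^2+k^2+d\big).
$$

By (9), $\|g\|^2-a\|z_1\|^2\ge2r\Phi(z_1)$. Hence $\dot V\le-rV+\frac12(k^2+d)$.

Both inequalities have the form $\dot V\le-\lambda V+w$ with $\lambda>0$, so $e^{\lambda t}(V-w/\lambda)$ does not increase. The solution is thus bounded and exists for all later times, and $\limsup V\le w/\lambda$. The bounds follow from $\|z_1\|^2\le2V/\alpha$. ∎

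The first bound in the table holds on average without extra damping. If $\delta=0$ and $D\ge\frac12I$, then (10) gives $\dot V+\|g\|^2\le d/2$. So $V$ grows at most linearly, solutions exist for all later times, and

$$
\limsup_{t\to\infty}\frac1{t-t_0}\int_{t_0}^t\|g\|^2\,ds\le\frac d2.
$$

## V. A One-Degree-of-Freedom Example

Take $n=1$, $\Phi(x)=x^2/2$ and $D=2$. The networks of Section II-C produce this pair when all weights and biases vanish, $S=\frac12$ and $m=\sqrt2$. For this controller, no ultimate bound can depend on $d$ alone.

**Proposition 1.** *For every $H>0$ there are a Lagrangian system with Properties 1 and 2, a smooth periodic reference, and a constant disturbance with $|\tau^d|\le4$, such that (6), with the above $\Phi$ and $D$, has a periodic solution with $\max z_1=1+H$.*

*Proof.* Fix a smooth function $\beta\ge0$ with compact support in $(0,\infty)$, maximum $H$, and $|\dot\beta|\le\frac12$. For $P$ beyond its support, let $z_1$ be the $P$-periodic extension of $1+\beta$ from $[0,P]$. Then $z_2:=\dot z_1+z_1\ge\frac12$. Set

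$$
\tau^d=\frac{\int_0^Pz_2(z_1+2z_2)\,dt}{\int_0^Pz_2\,dt}.
$$

On the part of $[0,P]$ outside the support of $\beta$ we have $z_1=z_2=1$. So $\tau^d\to3$ as $P\to\infty$, and we fix $P$ with $|\tau^d|\le4$.

The function $z_2(\tau^d-z_1-2z_2)$ has mean zero, so it has a positive periodic antiderivative $E$. Define

$$
q=2E/z_2^2,\qquad q^d=q-z_1.
$$

The range of $q$ is a compact subset of $(0,\infty)$. Choose a smooth $M$ with Property 1 such that $M(s)=s$ on this range. The Lagrangian $\frac12M(q)\dot q^2$ has $C=\frac12\dot M$ and $G=0$, so Property 2 holds.

By construction $E=\frac12M(q)z_2^2$. Hence

$$
z_2(M\dot z_2+Cz_2)=\dot E=z_2(\tau^d-z_1-2z_2),
$$

and division by $z_2$ gives (6). ∎

Take $H=4$, $d=16$ and $\alpha=1$. Then $\limsup|g|^2=\limsup|z_1|^2=25$, whereas [1, Theorems 2 and 3] would give at most $8$.

The example also contradicts [1, Theorem 4] if that theorem is read, as in its proof, as applying to any model with Properties 1 and 2. The model here is exact, so (11) holds for all positive $a,b,c$. As these tend to zero, $\kappa\to1<D$ and the claimed bound tends to $16<25$.

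## VI. Conclusions

The stability theorem of [1] follows from the inequalities (9), the energy balance (10) and one integration. This argument needs no general stability theorem. It adds an exponential rate on bounded sets of initial errors, which is global for the networks of [1]. The disturbance bounds of [1] require stronger hypotheses than those stated there. Global strong convexity with the stated modulus, together with extra damping proportional to the inertia, is enough to recover both bounds on the position error.
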